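# Probe and Memory Limits for Partial Dependence Functions of Trees via Two-Way Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

`FastPD` estimates all partial dependence (PD) functions of a decision tree by evaluating every split on every background observation. For a tree of depth $D$ with values in $[0,1]$, a small uniform error $\varepsilon$ can then require $\Omega(4^D/\varepsilon^2)$ split evaluations, or *probes*. We determine how far this can be lowered, in the worst case over trees and distributions and with no limit on the number of features.

Among estimators that probe each observation without regard to the others, the optimum is $3^D/\varepsilon^2$, up to a polynomial in $D$. For unrestricted estimators, allowing factors polynomial in $1/\varepsilon$, the number of probes and the number of stored bits have the same optimal base $\kappa$. We prove that $\log_2\kappa$ is the sum rate above which the success probability of codes for an explicit two-way channel decays exponentially, and that $2.57\le\kappa\le2.77$. If the PD functions are needed at one point only, the channel is Blackwell's binary multiplying channel, whose capacity has been open since 1961. The base $3$ then becomes $(3+\sqrt5)/2$, and $2.39\le\kappa\le2.45$.

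All lower bounds are unconditional. The bound $3^D$ is also attained in preprocessing time, but our estimator attaining $\kappa$ is not computationally efficient.

## 1 Introduction

Many explanations of a fitted model are built from its PD functions, which fix some features and average over the rest. Examples are PD plots (Friedman, 2001), interventional SHAP values (Lundberg et al., 2020) and the functional decomposition of Hiabu et al. (2023). It is therefore attractive to process the background data once and obtain all PD functions together.

`FastPD` (Liu et al., 2024) does this for trees. Its augmentation step passes each background observation, or *row*, through the whole tree and produces up to $4^D$ counts. Liu et al. show that the $2^D$ node covers used by path-dependent methods can give inconsistent estimates, and they name memory as a limitation of their own method.

Related algorithms are due to Zern et al. (2023), Nadel and Wettenstein (2025) and Wettenstein et al. (2026a). The fastest method we know for PD interactions of all orders is `Woodelf++` (Wettenstein et al., 2026b). It greatly reduces the work done after the data are read, but still evaluates every split on every row.

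The nearest lower bounds we know concern other problems. Uribarri and Matakos (2026) count the coalition values needed for exact Shapley values. Liberty et al. (2016) show that a random sample of rows is essentially the smallest sketch for itemset frequencies. For the PD functions of a tree, we will see that keeping whole rows is exponentially wasteful.

### 1.1 Contribution

We study how much background data must be read, and how much must be kept, to estimate all PD functions of one bounded tree to uniform accuracy.

Theorem 3.1 settles the number of probes, up to a polynomial in $D$, for estimators that treat rows separately. Theorem 3.2, our main result, shows that the unrestricted problem is equivalent to coding for a two-way channel (Shannon, 1961). Every good code yields background data that cannot be compressed, and every exponential converse for codes yields an estimator. Proposition 3.3 locates the optimal base and shows that coordinating probes across rows saves an exponential factor. The hard instances use $\Theta(2^D)$ features.

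Section 2 introduces the channel and the measures of cost. Section 3 gives the estimators and results, and Section 4 discusses their scope. Proofs are in the Appendix.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, $\overline S=[d]\setminus S$, $a_+=\max(a,0)$ and $p(A)=\sum_{w\in A}p(w)$. Logarithms have base 2, $h$ is the binary entropy, and $\varphi=(1+\sqrt5)/2$. Unless quantified otherwise, $c$ and $C$ are positive absolute constants.

## 2 Motivation: PD Functions as Two-Way Communication

Let $m$ be a binary tree of depth at most $D$ with leaf values in $[0,1]$. Each inner node tests one of $d$ features. For $X\sim P_X$, the PD functions are
$$v_S(x_S)=\mathbb E[m(x_S,X_{\overline S})],\qquad S\subseteq[d].$$
The **global task** asks for these values at all $S$ and all $x$. The **local task** asks for them at all $S$ and one point $x^\circ$, given in advance. A table of estimates is *$\varepsilon$-accurate* if every value in the task has error at most $\varepsilon$.

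Pad the tree to a complete one with dummy nodes that always choose child 0, and identify nodes with binary words. In the local task, label the children so that every split sends $x^\circ$ to child 0.

A row defines a map $z$ giving the outcome $z(w)\in\{0,1\}$ of each inner node $w$. A pair $(S,x)$ defines a *query* $q$, where $q(w)$ is the child chosen by $x$ if $w$ tests a feature in $S$, and $q(w)=*$ otherwise. We call any map from inner nodes to $\mathcal Q$ a query, where
$$\mathcal Q=\{0,1,*\}\quad\text{(global)},\qquad \mathcal Q=\{0,*\}\quad\text{(local)}.$$
Starting at the root, follow $q(w)$ unless it is $*$, and then follow $z(w)$. Let $U_t(q,z)$ be the node reached after $t$ steps, and let $U=U_D$. With leaf values $c_u$ and a random row $Z$,
$$v_S(x_S)=\sum_{|u|=D}c_u\,p_q(u),\qquad p_q(w)=\mathbb P\big(U_{|w|}(q,Z)=w\big).\tag{1}$$

This walk describes $D$ uses of a two-way channel. One party sends $\xi\in\mathcal Q$ and the other sends $\zeta\in\{0,1\}$. Both observe $\zeta$ if $\xi=*$, and $\xi$ otherwise. Queries and rows are exactly the parties' adaptive strategies. In the local task, renaming $*$ as 1 makes the output $\xi\zeta$, which is the binary multiplying channel.

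An *$(M_1,M_2)$-code* consists of queries $q_1,\dots,q_{M_1}$ and rows $z_1,\dots,z_{M_2}$. Call $E\subseteq[M_1]\times[M_2]$ *decodable* if any two distinct cells of $E$ that share a coordinate have different outputs $U(q_i,z_j)$. The *success probability* of the code is the largest value of $|E|/(M_1M_2)$ over decodable $E$. This is the best probability with which both parties can decode independent uniform messages. Define
$$M(D,\eta)=\max\{M_1M_2:\text{some }(M_1,M_2)\text{-code has success probability}\ge\eta\}.$$
There are only $2^D$ outputs, so $M(D,\eta)\le4^D/\eta^2$.

**Example 2.1 (Lookup tree).** In the first $D$ levels, each node $w$ tests its own binary feature $z(w)$. Each node $u$ at depth $D$ tests a binary switch $\sigma_u$. If $\sigma_u=0$, the tree returns 0. Otherwise it tests a binary feature $y_u$ and returns its value. The depth is $D+2$, and we take $x^\circ=0$.

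Suppose all switches equal 1 under $P_X$. Given a query $q$ and $A\subseteq\{0,1\}^D$, fix $z(w)=q(w)$ wherever $q(w)\ne*$, and fix $\sigma_u=0$ for $u\notin A$. The resulting PD value is
$$v(q,A)=\mathbb P\big(U(q,Z)\in A,\ Y_{U(q,Z)}=1\big).\tag{2}$$
If $q$ sends only one row of a sample to $u$, then (2) exposes that row's entry $y_u$. Many entries are exposed when each query separates the rows and each row separates the queries. These are the two decoding conditions.

### 2.1 What Is the Cost of an Estimate?

An estimator knows $m$, and $x^\circ$ in the local task, but not $P_X$. It has an unlimited supply of iid rows, which it sees only through probes. A *probe* returns the outcome of one split on one row. For every $P_X$, the output must be $\varepsilon$-accurate with probability at least $2/3$.

An estimator is *row-wise* if its next probe on row $i$, or its decision to stop on that row, depends only on $i$, a random seed and the answers already obtained on that row. It may combine the answers in any way. This class contains `FastPD` with any subsample size, as well as schemes that skip different splits on different rows.

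We consider three quantities, each maximized over trees of depth at most $D$ and over $x^\circ$:

- $N(D,\varepsilon)$ is the least worst-case number of probes of an estimator.
- $N^{\rm row}(D,\varepsilon)$ is the same for row-wise estimators.
- $B(D,\varepsilon)$ is the logarithm of the length of a shortest list of tables that contains an $\varepsilon$-accurate table for every $P_X$. This is the memory needed even when $P_X$ is known during preprocessing.

On the lookup tree, a probe reads one entry of the data matrix. Our lower bounds on probes therefore also bound the time of any algorithm that reads the data entry by entry.

The *base* of a function $f(D,\varepsilon)$ is the infimum of those $\lambda\ge1$ for which some $C$ satisfies $f(D,\varepsilon)\le C\lambda^D\varepsilon^{-C}$ for all $D\ge1$ and $0<\varepsilon\le1/2$. Let **$\kappa$ be the base of $M$**.

Equivalently, $\log\kappa$ is the infimum of the rates $R$ such that codes with $M_1M_2\ge2^{RD}$ have success probability exponentially small in $D$. One direction is immediate. For the other, $\eta\le C2^{-\gamma D}$ makes $4^D/\eta^2$ polynomial in $1/\eta$. In particular, $\log\kappa$ is at least the sum capacity of the channel.

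## 3 Optimal Estimation of PD Functions

**Table 1.** Worst-case bases for estimating all PD functions.

| Method | Global | Local | Details |
|---|---|---|---|
| Every split on every row | $4$ | $4$ | `FastPD`, `Woodelf++`, with the best sample size |
| Best row-wise estimator | $3$ | $\varphi^2\approx2.618$ | Probes and preprocessing time |
| Best estimator | $\kappa\in[2.57,2.77]$ | $\kappa\in[2.39,2.45]$ | Probes |
| Smallest summary | the same $\kappa$ | the same $\kappa$ | Bits |

### 3.1 Row-Wise Methods

Let $\beta=3$ in the global task and $\beta=\varphi^2$ in the local task.

A query with many stars spreads the data over many leaves, so it needs many rows. However, it rarely moves a row away from the child that the row would choose. A query with few stars has the opposite properties. Two random walks from the root quantify this trade-off.

- The walk $a_q$ follows $q(w)$ if $q(w)\neq*$. Otherwise it takes child 1 with probability $1/2$ (global) or $1/\varphi$ (local).
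- The walk $b_z$ follows $z(w)$ with probability $2/3$ (global), or takes child 1 with probability $z(w)/\varphi$ (local).

Write $a_q(w)$ and $b_z(w)$ for the probabilities of visiting $w$. At each step toward $u=U(q,z)$, the two transition probabilities multiply to $1/\beta$ if $q(w)\ne z(w)$, which includes the case $q(w)=*$. Otherwise their product is larger. Hence
$$a_q(u)\,b_z(u)\ge\beta^{-D}\qquad\text{for }u=U(q,z).\tag{3}$$
For $0\le k<D$, let $A_k(q)$ be the set of leaves with $2^{-k-1}<a_q(u)\le2^{-k}$. Let $A_D(q)$ contain those with $0<a_q(u)\le2^{-D}$.

> **Algorithm 1.**
>
> *Augmentation.* For $k=0,\dots,D$, take a batch of $\lceil C2^kD^3/\varepsilon^2\rceil$ rows. On each row $z$ of this batch, search down from the root and probe the inner nodes with $b_z(w)\ge2^k\beta^{-D}$.
>
> *Evaluation.* For $u\in A_k(q)$, replace $p_q(u)$ in (1) by the fraction of batch $k$ with $U(q,z)=u$.

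**Theorem 3.1 (Row-wise estimators).** *In either task, for $D\ge3$ and $0<\varepsilon\le1/96$,*
$$c\,\beta^D/\varepsilon^2\le N^{\rm row}(D,\varepsilon)\le CD^5\beta^D/\varepsilon^2.$$
*Algorithm 1 uses $O(D^5\beta^D/\varepsilon^2)$ operations for augmentation and $O(D^42^D/\varepsilon^2)$ per PD value. In contrast, an estimator that probes every split on a fixed number of rows needs at least $c\,4^D/\varepsilon^2$ probes in the worst case.*

In the local task, $\log\beta\approx2\times0.69424$ is Shannon's (1961) outer bound on the sum rate of the multiplying channel. That bound is not tight (Zhang et al., 1986), which suggests that other estimators can do better.

### 3.2 Unrestricted Methods

**Theorem 3.2 (Equivalence with two-way coding).** *In either task, for $D\ge1$, $0<\eta\le1$ and $0<\varepsilon\le1/2$:*

(i) $B(D+2,\eta^2/40)\ge\eta^2M(D,\eta)/16$;

(ii) $B(D,2\varepsilon)\le N(D,\varepsilon)+1$;

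(iii) $N(D,\varepsilon)\le(CD/\varepsilon)^C\,M\big(D,\varepsilon^2/(CD^6)\big)$.

*Consequently, $B$ and $N$ both have base $\kappa$.*

The distributions used in (i) are empirical distributions. The bound therefore also applies to compressing the output of `FastPD`.

For (iii), the estimator must learn which probes matter without knowing $P_X$. It descends one level at a time and maintains estimates $\ell_q(w)$ of $p_q(w)$. Multiplicative weights (Freund and Schapire, 1997) direct the probes toward queries whose estimated mass has not yet been observed again.

For a set $A$ of nodes at one depth, the *signature* of $(q,A)$ consists of $A$ and the symbols of $q$ on the proper ancestors of its nodes. It determines which rows $q$ sends to each node of $A$. Set
$$\delta=\frac{\varepsilon^2}{275^2D^6},\qquad H=D+\lceil\log(1/\delta)\rceil,\qquad K=M(D,\delta).$$

> **Algorithm 2.** Set $\ell_q(\text{root})=1$ for every query $q$. For $t=0,\dots,D-1$ and $k=0,\dots,H-1$, do the following.
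>
> 1. Let $T_k(q)$ be the set of depth-$t$ nodes with $2^{-k-1}<\ell_q(w)\le2^{-k}$.
> 2. For each signature of a pair $(q,T_k(q))$, keep one query maximizing $\ell_q(T_k(q))$. Call the resulting set $\mathcal R$.
> 3. Put $M_1=\lfloor K/2^k\rfloor+1$. Process $n_k=\lceil12\cdot2^kDH/\delta^2\rceil$ fresh rows $z_i$ in order:
>    - Let $\mu_i(q)\propto\exp\big(\delta\sum_{j<i}L_j(q)\big)$ on $\mathcal R$, and let $\rho_i(z,w)=\mu_i\{q:U_{|w|}(q,z)=w\}$.
>    - Searching down from the root, probe the nodes with $|w|\le t$ and $\rho_i(z_i,w)>1/M_1$.
>    - Set $L_i(q)=\ell_q(T_k(q))-\mathbf 1\{U_t(q,z_i)\text{ lies in }T_k(q)\text{ and was probed}\}$.
> 4. For every query $q$ and each child $w'$ of a node $w\in T_k(q)$, let $\ell_q(w')$ be the fraction of these rows on which $w$ was probed and $U_{t+1}(q,z_i)=w'$.
>
> Unassigned values are zero. Return (1) with $\ell_q$ in place of $p_q$.

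The analysis rests on one observation. If these probes missed too much mass, then queries drawn from $\mu_i$ and rows drawn from $P_X$ would form a code larger than $K$ permits.

#### 3.2.1 The Value of $\kappa$

**Proposition 3.3 (Explicit bounds).** *In the global task, $2.57\le\kappa\le2.77$. In the local task, $2.39\le\kappa\le2.45$. For $0<\varepsilon\le1/1280$ and all large $D$, both $B(D,\varepsilon)$ and $N(D,\varepsilon)$ are at least $2.57^D$ in the global task and at least $2.39^D$ in the local task.*

The local lower bound uses a coding theorem of Schalkwijk (1983). For upper bounds on the ordinary capacity of the multiplying channel, see Zhang et al. (1986), Hekstra and Willems (1989) and the recent preprint arXiv:2612.48512. We need exponential decay of the success probability, so we prove a converse in that form, following the idea of Zhang et al. of conditioning on each party's past. We claim no new record for the ordinary capacity.

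## 4 Discussion

The base 4 in the amount of data that `FastPD` reads can be lowered to 3 by a simple row-wise rule. It can be lowered to $\kappa$ by coordinating the rows, and no further. Even at constant error, no summary comes close to the $2^D$ numbers kept by path-dependent methods. Allowing some error is essential in the global task, since exact recovery from $2^D$ rows can require $\Omega(4^D/\sqrt D)$ bits (Appendix A.3).

An $\varepsilon$-accurate table gives every SHAP value within $2\varepsilon$ and every functional component of order $k$ within $2^k\varepsilon$. The lower bounds, however, concern simultaneous accuracy over all subsets, on trees with many distinct features. They do not apply to SHAP values alone or to low-order PD plots. We have not optimized the polynomial factors, and we do not claim a practical speed-up at the depths usual in boosting.

Two questions remain open. First, Algorithm 2 enumerates all queries, and we do not know whether the base $\kappa$ can be attained in running time. Second, $\log\kappa$ equals the ordinary sum capacity exactly when the sum rate obeys an exponential strong converse, which we have not proved. If it does, finding the optimal base for the local task is the same problem as finding the sum capacity of the binary multiplying channel.

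## A Proofs

### A.1 Two Lemmas

We use the Caro–Wei bound (see Alon and Spencer, 2016). A graph with $n$ vertices and $e$ edges has an independent set of size at least $\sum_v1/(1+\deg v)\ge n^2/(n+2e)$.

**Lemma A.1.** *Fix $t\le D$ and an integer $s\ge1$. The pairs $(q,A)$, where $A$ is a set of at most $s$ depth-$t$ nodes, have at most $7^{Ds}$ signatures. If $\hat p_q$ is the empirical version of $p_q$ on $n$ iid rows, then $|\hat p_q(A)-p_q(A)|\le\delta$ for all these pairs, except with probability at most $2\cdot7^{Ds}e^{-2n\delta^2}$.*

*Proof.* There are at most $6^t$ choices for a node together with the symbols on its ancestors, and $(6^t+1)^s\le7^{Ds}$. Apply Hoeffding's inequality to each signature. ∎

**Lemma A.2 (Random coding).** *Let $Q$ be a random query, $Z$ an independent random row, and $V=U_t(Q,Z)$ with $t\le D$. Let $G$ be an event, possibly using further randomness, such that for every $w$,*
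$$\mathbb P(G,V=w\mid Q)\le1/M_2,\qquad\mathbb P(G,V=w\mid Z)\le1/M_1.$$
*Then some $(M_1,M_2)$-code has success probability at least $\mathbb P(G)/3$.*

*Proof.* Draw $M_1$ queries and $M_2$ rows independently. Mark cell $(i,j)$ if $G$ occurs for it, using independent extra randomness in each cell. Join two marked cells if they share a coordinate and have the same value of $V$. Every independent set of this graph is decodable.

Given its own query, row and mark, a marked cell has expected degree at most 2. By the Caro–Wei bound and Jensen's inequality, the largest independent set has expected size at least $M_1M_2\mathbb P(G)/3$. ∎

### A.2 Proof of Theorem 3.1

**Upper bound.** The value $b_z(w)$ depends only on outcomes at proper ancestors of $w$. It does not increase along a path, and it sums to 1 on each level. The search is therefore well defined and makes at most $D\beta^D2^{-k}$ probes on a row of batch $k$. Summing over the batches gives the bound on probes and augmentation time.

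If $U(q,z)=u\in A_k(q)$, then (3) gives $b_z(u)\ge2^k\beta^{-D}$. So on a row of batch $k$, every proper ancestor of $u$ was probed. To evaluate $q$, we route each row using the stored outcomes and discard it if it meets an unprobed node or ends outside $A_k(q)$. This takes $O(D)$ operations per row and yields the required frequencies exactly.

Since $|A_k(q)|\le2^{k+1}$, Lemma A.1 with $\delta=\varepsilon/(D+1)$ covers all subsets of $A_k(q)$, in all batches, with probability at least $2/3$. Apply it separately to the overestimated and the underestimated leaves. As $0\le c_u\le1$, each batch contributes an error of at most $\delta$ to (1). Leaves with $a_q(u)=0$ cannot be reached.

**Lower bound.** We apply Assouad's method (see Tsybakov, 2009) to the lookup tree. Its depth is $D+2$, which affects only the constant.

Draw iid pairs $(\xi_t,\zeta_t)$ for $t\in[D]$ as follows.

- In the global task, $(*,0),(*,1),(0,1),(1,0)$ have probabilities $\frac13,\frac13,\frac16,\frac16$.
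- In the local task, $(*,1),(*,0),(0,1)$ have probabilities proportional to $\varphi,1,1$.

Put $Q(w)=\xi_{|w|+1}$, $Z(w)=\zeta_{|w|+1}$ and $U=U(Q,Z)$. Given $Q=q$, the law of $U$ is $a_q$. Given $Z=z$, it is $b_z$. Since $\xi_t\ne\zeta_t$ always,
$$a_Q(U)\,b_Z(U)=\beta^{-D}.\tag{4}$$

Let $\tau=24\varepsilon\le1/4$. For a query $q$ and signs $\omega_u\in\{\pm1\}$, define $P_{q,\omega}$ as follows. Draw $Z$ from its law given $Q=q$ and set all switches to 1. Given $Z$, the bits $Y_u$ are independent and fair, except that for $u=U(q,Z)$ the bit has mean $1/2+\tau\omega_u$. By (2),
$$v(q,A)=\sum_{u\in A}a_q(u)\,(1/2+\tau\omega_u).\tag{5}$$
Draw $q$ from the law of $Q$, and draw $\omega$ uniformly. Given a row-wise estimator with at most $N$ probes, fix a seed for which its average success probability is at least $2/3$.

*Few probes are informative.* Let $\pi_i(z,u)$ be the probability that $y_u$ is probed on row $i$ when that row has routing features $z$, switches equal to 1 and independent fair bits $y$. Running the estimator on such rows shows that
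$$\sum_i\mathbb E\sum_u\pi_i(Z,u)\le N.$$
Whether $y_u$ is probed depends neither on its own value nor on other rows. So $\pi_i(z,u)$ is also the probability of this probe under $P_{q,\omega}$, given $Z=z$ with $U(q,z)=u$. The expected number of rows on which a biased $y_u$ is probed is thus
$$n(q,u)=\sum_i\mathbb E\big[\mathbf 1\{U=u\}\,\pi_i(Z,u)\mid Q=q\big].$$
By (4),
$$\mathbb E\sum_ua_Q(u)\,n(Q,u)=\beta^{-D}\sum_i\mathbb E\,\frac{\pi_i(Z,U)}{b_Z(U)}\le\beta^{-D}N.$$

Reveal $q$ and all routing features along with the answers. By the chain rule, the two laws that differ in the sign $\omega_u$ have Kullback–Leibler divergence
$$n(q,u)\cdot2\tau\ln\frac{1+2\tau}{1-2\tau}\le16\tau^2n(q,u).$$
By Pinsker's inequality, any guess $\hat\omega_u$ is wrong with conditional probability at least $\frac12\big(1-\sqrt{8\tau^2n(q,u)}\big)$. Jensen's inequality then gives
$$\mathbb E\,a_Q(\{u:\hat\omega_u\ne\omega_u\})\ge\tfrac12\Big(1-\sqrt{8\tau^2\beta^{-D}N}\Big).\tag{6}$$

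*An accurate table recovers most signs.* Choose $\hat\omega$, if possible, so that its values (5) are within $\varepsilon$ of the estimates for all $A$. Suppose the table is accurate. Then such a choice exists, and the values (5) for $\omega$ and $\hat\omega$ differ by at most $2\varepsilon$.

Taking $A=\{\omega>\hat\omega\}$ and $A=\{\omega<\hat\omega\}$ shows that the wrong signs have mass at most $2\varepsilon/\tau=1/12$. The left side of (6) is therefore at most $1/3+1/12$, and $N\ge\beta^D/(288\tau^2)$.

**Probing every split.** Repeat the argument with $q\equiv*$, fair bits $\zeta_t$ and $n_b$ fully observed rows. The leaf $U$ is now uniform and $n(q,u)=n_b2^{-D}$, so $n_b\ge2^D/(288\tau^2)$. Each row costs at least $2^D$ probes. Conversely, $n_b=O(D2^D/\varepsilon^2)$ suffices by Lemma A.1, which gives the first line of Table 1. ∎

### A.3 Proof of Theorem 3.2 (i) and (ii)

**(i)** Take a code with $M_1M_2=M(D,\eta)$ and a decodable set $E$ with $|E|\ge\eta M_1M_2$. Write $u_{ij}=U(q_i,z_j)$.

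Join distinct cells $(i,j),(i',j')\in E$ if $u_{ij}=u_{i'j'}=u_{ij'}$. By decodability, the cell $(i,j')$ then lies outside $E$ and determines both joined cells. So there are at most $M_1M_2-|E|$ edges, and there is an independent set $E'$ with
$$|E'|\ge\frac{|E|^2}{2M_1M_2}\ge\frac{\eta^2M_1M_2}{2}.$$

For $\omega\in\{0,1\}^{E'}$, let $P_\omega$ be the empirical distribution of $M_2$ rows for the lookup tree. Row $j$ has routing features $z_j$ and switches equal to 1. It has $y_{u_{ij}}=\omega_{ij}$ for each $(i,j)\in E'$, and all its other bits $y_u$ are 0. Decodability makes this well defined.

Let $(i,j)\in E'$. If $q_i$ sent another row with $y_{u_{ij}}=1$ to $u_{ij}$, then $E'$ would contain an edge. Hence
$$v(q_i,\{u_{ij}\})=\omega_{ij}/M_2.\tag{7}$$

By the Gilbert–Varshamov bound, there are at least $e^{|E'|/8}$ strings $\omega$ at pairwise Hamming distance at least $|E'|/4$. Take two of them. For some $i$, they differ in at least $|E'|/(4M_1)\ge\eta^2M_2/8$ cells $(i,j)$, and at least half of these differences have the same sign. Let $A$ be the set of outputs of those cells. These outputs are distinct, so by (7) the two values $v(q_i,A)$ differ by at least $\eta^2/16$.

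No table is $(\eta^2/40)$-accurate for both distributions. Therefore $B(D+2,\eta^2/40)\ge|E'|/8\geq\eta^2M(D,\eta)/16$.

**(ii)** Fix a tree and a family of distributions whose tables are pairwise more than $2\varepsilon$ apart. For each seed, an estimator with $N$ probes has at most $2^N$ possible outputs. Each output is $\varepsilon$-accurate for at most one member of the family. Success probability $2/3$ thus limits the family to $\frac32\cdot2^N$ members. The tables of a maximal family include a $2\varepsilon$-accurate one for every distribution. ∎

*Exact recovery.* In the global task, take all rows that are constant on each level, and all such queries with exactly $\lfloor D/2\rfloor$ non-star levels. Let $E'$ consist of the pairs that disagree on every non-star level. A pair in $E'$ is determined by its output $u$ and its set $V$ of non-star levels.

The query of $(u,V)$ sends the row of $(u,V')$ to $u$ only if $V'\subseteq V$, which forces $V'=V$. So (7) holds, and the exact table determines $|E'|=2^D\binom{D}{\lfloor D/2\rfloor}$ arbitrary bits.

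### A.4 Proof of Theorem 3.2 (iii)

**Cost.** Like $b_z$, the function $\rho_i(z,\cdot)$ is computable from outcomes at ancestors, does not increase along paths and sums to 1 on each level. Hence all ancestors of a probed node are probed, and Steps 3 and 4 use only observed outcomes.

A row receives at most $D(M_1-1)\le DK2^{-k}$ probes. The total is $O(D^3H^2\delta^{-2}K)$, which has the claimed form.

**Invariant.** Since $H\le5D\delta^{-1/4}$, we have $11DH^2\delta\le\varepsilon$. We show that with probability at least $2/3$, for all $t\le D$ and all $q$,
$$\sum_{|w|=t}(\ell_q(w)-p_q(w))_+\le H\delta,\qquad\sum_{|w|=t}\ell_q(w)\ge1-10tH^2\delta.\tag{8}$$
At $t=D$, the positive and negative parts of $\ell_q-p_q$ then each have mass at most $11DH^2\delta$. This gives $\varepsilon$-accuracy by (1).

The invariant holds at $t=0$. Condition on a history for which it holds at $t$, and fix $k$. Each $\ell_q$ has mass at most 2 on level $t$. Thus $|T_k(q)|\le2^{k+2}$ and $|L_i(q)|\le2$, and Lemma A.1 gives $|\mathcal R|\le e^{8D2^k}$.

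**The expected loss is small.** Condition also on the rows before row $i$. Let $Q\sim\mu_i$ be independent of the new row $Z$, and let $V=U_t(Q,Z)$. Define the missed mass
$$e_q(w)=\mathbb P\big(U_t(q,Z)=w,\ \rho_i(Z,w)\le1/M_1\big)\le p_q(w).$$
Let $G$ be the event that $\rho_i(Z,V)\le1/M_1$ and that a further coin with success probability $\min\{1,2^{-k}/e_Q(V)\}$ succeeds. Then
$$\mathbb P(G,V=w\mid Q)=\min\{2^{-k},e_Q(w)\},\qquad\mathbb P(G,V=w\mid Z)\le1/M_1.$$
Apply Lemma A.2 with $M_2=2^k$. Since $M_1M_2>M(D,\delta)$, we obtain $\mathbb P(G)<3\delta$.

For $w\in T_k(q)$, the quantity $\ell_q(w)-p_q(w)+e_q(w)$ is at most $\ell_q(w)\le2^{-k}$. It is also at most $(\ell_q(w)-p_q(w))_++e_q(w)$. Therefore
$$\mathbb E\,L_i(Q)=\mathbb E\sum_{w\in T_k(Q)}\big(\ell_Q(w)-p_Q(w)+e_Q(w)\big)\le H\delta+\mathbb P(G)\le(H+3)\delta.$$

**Every query has small loss.** Let $\Phi_i=\sum_{q\in\mathcal R}\exp\big(\delta\sum_{j\le i}L_j(q)\big)$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
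$$\mathbb E[\Phi_i\mid\text{past}]\le\Phi_{i-1}\big(1+(H+7)\delta^2\big).$$
By Markov's inequality, except with probability $|\mathcal R|e^{-n_k\delta^2}\le e^{-4DH}$, every $q\in\mathcal R$ has average loss at most $(H+8)\delta$. By the choice of representatives, the same holds for every query.

This average loss equals $\ell_q(T_k(q))$ minus the mass that Step 4 gives to the children of $T_k(q)$. Nodes in no set $T_k(q)$ carry mass at most $2^{D-H}\le\delta$. So level $t+1$ loses at most $H(H+8)\delta+\delta\le10H^2\delta$ of mass. This proves the second part of (8).

**The overestimate is small.** The values assigned in Step 4 are at most the empirical frequencies in the batch. Apply Lemma A.1 with $s=2^{k+3}$. Except with probability $2e^{-8DH}$, the children of $T_k(q)$ contribute at most $\delta$ to the first sum in (8), for every $q$. Summing over $k$ proves the first part.

Over all $DH$ batches, the failure probability is at most $3DHe^{-4DH}<1/3$. This proves (iii).

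Finally, polynomials in $D$ do not affect a base. So (i)–(iii) give $\kappa\le\operatorname{base}(B)\le\operatorname{base}(N)\le\kappa$. ∎

### A.5 Proof of Proposition 3.3

**Lower bounds.** By Theorem 3.2 (i) and (ii), it suffices to show that $M(D,1/4)$ grows at an exponential rate strictly above the stated one.

For the local task, Schalkwijk (1983) shows that both parties can transmit $0.6305$ bits per use of the multiplying channel with error probability tending to zero. We have $2^{1.261}>2.39$.

For the global task, use independent blocks of three steps. In each block, the row sends two fair bits and then their sum modulo 2. The query chooses its star positions by giving each two-element subset of $[3]$ probability $1/4$ and each singleton probability $1/12$. At positions 1 and 2, if these are not stars, it sends fresh fair bits. At position 3, if this is not a star, it sends the sum modulo 2 of the first two outputs, complemented if both were stars.

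Given the query, the block's output is uniform on $2^j$ values, where the number $j$ of stars has mean $7/4$. The difference modulo 2 between the output and the row's input is independent of the row, with the following law.

| Difference | 000 | 001 | 010 | 100 | 011 | 101 | 110 |
|---|---|---|---|---|---|---|---|
| $48\times$ probability | 17 | 12 | 7 | 7 | 2 | 2 | 1 |

Its entropy exceeds $2.3389$. Over $n$ blocks, take $M_1=\lfloor2^{2.338n}\rfloor$ and $M_2=\lfloor2^{1.749n}\rfloor$. Let $G$ be the event that the realized output has probability at most $1/M_2$ given $Q$ and at most $1/M_1$ given $Z$. The law of large numbers gives $\mathbb P(G)\to1$. Lemma A.2 applies, and $2^{4.087/3}>2.57$.

**An exponential converse.** Fix a code with success probability $\eta$, attained by $E$. Let $I,J$ be independent uniform messages, and let $\xi_t,\zeta_t$ be the inputs at step $t$.

Given all earlier inputs, $(I,J)$ is uniform on a product set. Its first factor depends only on $(\xi_{<t},U_{t-1})$, and its second only on $(\zeta_{<t},U_{t-1})$. So $\xi_t$ and $\zeta_t$ are conditionally independent. Moreover, the first party knows $s=\mathbb P(\xi_t=*\mid\text{past})$, and the second knows $r=\mathbb P(\zeta_t=1\mid\text{past})$.

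Call either of the following a *length for $J$*:

- (a) the total logarithmic loss of predicting the outputs sequentially, knowing $I$;
- (b) the total logarithmic loss of predicting each $\zeta_t$ by its conditional law.

Fix $I=i$. For a length $\Gamma$, the quantity $2^{-\Gamma}$ is a probability mass function, on output sequences in case (a) and on the second party's input sequences in case (b). Distinct $j$ with $(i,j)\in E$ give distinct sequences. Hence
$$\mathbb P\big((I,J)\in E,\ \Gamma\le\log M_2-x\big)\le2^{-x}.$$
Define lengths for $I$ symmetrically. Let $\Sigma$ be a convex combination of the two lengths for $J$, plus a convex combination of the two for $I$. Then
$$\eta\le4\cdot2^{-x}+\mathbb P\big(\Sigma>\log(M_1M_2)-2x\big).$$

Suppose each increment $\Delta\ge0$ of $\Sigma$ has conditional mean at most $R$. Our predictions of type (a) have bounded loss, so $\mathbb E[2^\Delta\mid\text{past}]$ is bounded by an absolute constant. For small $\lambda>0$, it follows that $\mathbb E[e^{\lambda\Delta}\mid\text{past}]\le e^{\lambda R+C\lambda^2}$.

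Take $x=\gamma D$ for any $\gamma>0$. By Chernoff's bound, $\eta$ is exponentially small whenever $\log(M_1M_2)\ge(R+3\gamma)D$. Thus $\kappa\le2^R$.

**The predictions.** Define
$$\Lambda(\theta)=\log(1+2^{-\theta}),\qquad\theta(s)=\min\{3,\,3/(4s)\},\qquad g(s)=s\,\Lambda(\theta(s)),$$
with $\theta(0)=3$. Predicting a bit *with confidence $\theta$* means giving it probability $1/(1+2^{-\theta})$. This costs $\Lambda(\theta)$, plus $\theta$ if the prediction is wrong. We use three facts:

- $s\theta(s)\le3/4$.
- $h(r)\le\Lambda(\theta)+\theta r$ for all $\theta$, by Gibbs' inequality.
- $g$ is convex, being the maximum of a linear function and a perspective of the convex function $\Lambda$.

The following values are rounded up.

| $s$ | $1/4$ | $1/2$ | $0.6$ | $3/4$ | $0.85$ | $1$ |
|---|---|---|---|---|---|---|
| $g(s)$ | 0.04249 | 0.21838 | 0.30381 | 0.43873 | 0.53147 | 0.67321 |

**Global upper bound.** The first party predicts a fair bit after a star and knows the output otherwise. Its mean loss is $s$. Give this length weight $3/4$, and give length (b) for $J$ weight $1/4$.

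The second party predicts that the output equals $\zeta_t$, with confidence $\theta(r)$ if $\zeta_t=1$ and $\theta(1-r)$ otherwise. Its mean loss is at most $g(r)+g(1-r)+\frac34(1-s)$. Give this length weight 1. The mean increment is then at most
$$\tfrac34+g(r)+g(1-r)+\tfrac14h(r).$$
By symmetry, assume $r\le1/2$. Bound $h(r)$ by $\Lambda(3)+3r$ on $[0,1/4]$ and by $\Lambda(1)+r$ on $[1/4,1/2]$. The resulting functions are convex, and their endpoint values are below $1.466$, $1.462$, $1.441$ and $1.459$. Hence $\kappa\le2^{1.466}<2.77$.

**Local upper bound.** A party that sends 0 knows the output. Otherwise it predicts output 1, with confidence $\theta(s)$ for the first party and $\theta(r)$ for the second. Give weight $0.9$ to both lengths (a) and $0.1$ to both lengths (b). The mean increment is the symmetric function
$$f(s,r)=0.9\big[g(s)+s\theta(s)(1-r)+g(r)+r\theta(r)(1-s)\big]+0.1\big[h(s)+h(r)\big].$$
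We show that $f\le1.29$.

*Case 1: $s,r\ge1/4$.* Here $f=F(s)+F(r)$, where
$$F(s)=0.9\big[g(s)+\tfrac34(1-s)\big]+0.1h(s).$$
On $[1/4,0.6]$, the bracket is convex and below $0.605$ at both ends, so $F<0.645$.

On $[0.6,1)$, we have $g''(s)\le9\ln2/(64s^3)$ and $h''\le-4/\ln2$, so $F''\le-0.16$. Also $F(3/4)<0.64474$ and
$$|F'(3/4)|=\big|0.9\big(\log\tfrac32-\tfrac5{12}\big)-0.1\log3\big|<0.0071.$$
Hence $F\le0.64474+0.0071^2/0.32<0.645$ on $[0.6,1]$.

*Case 2: $r<1/4$ and $s\le0.85$.* Here
$$\partial_rf\ge0.9\big[\Lambda(3)+\tfrac94-3s\big]+0.1\log3>0.$$
Increase $r$ to $1/4$. If $s<1/4$, then increase $s$ in the same way. This leads to Case 1.

*Case 3: $r<1/4$ and $s\ge0.85$.* Put $\vartheta(s)=27s-\frac{81}4-9\Lambda(3)$. Then
$$\begin{aligned}f&=0.9\big[g(s)+\tfrac34\big]+0.1h(s)+0.1\big[h(r)-\vartheta(s)r\big]\\&\le0.9\big[g(s)+\tfrac34\big]+0.1\big[\Lambda(5)+5(1-s)\big]+0.1\Lambda(\vartheta(s)).\end{aligned}$$
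The last expression is convex in $s$. It is below $1.286$ at $s=0.85$ and below $1.2892$ at $s=1$.

By symmetry, these cases cover the unit square. Hence $\kappa\le2^{1.29}<2.45$. ∎
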